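# The Tolerant Learning Hierarchy via Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In tolerant learning, a learner reads an enumeration of a computably enumerable (c.e.) set and must converge to a hypothesis that is correct up to a given equivalence relation. Ordering these relations by learning power produces the tolerant learning hierarchy. Cipriani, Ritter, and San Mauro proved that this hierarchy is a bounded lower semilattice in which some joins fail to exist, that it has neither atoms nor coatoms, and that its width and height are the continuum.

We give a short, self-contained proof of their theorem. Learn-reducibility is first identified with inclusion between sets of convergent sequences. A single construction then embeds the power set of the natural numbers into every nontrivial interval of the hierarchy. It replaces the three separate constructions used for atoms, for coatoms, and for width and height. It also shows that the hierarchy is dense, which answers a question of the same authors.

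## 1. Introduction

Learning in the limit from positive data goes back to Gold [Gol67]. The elements of an unknown set are revealed one at a time, and the learner's guesses must settle on a correct description of that set. Angluin [Ang80] characterised learnability in terms of finite subsets of the targets, called tell-tales. The textbook [JORS99] covers this theory, including variants in which the final guess may contain errors.

Cipriani, Ritter, and San Mauro [CRSM26] let an arbitrary equivalence relation on the c.e. sets decide which errors are acceptable. They put $E\leq_{\mathrm{Learn}}F$ if all families learnable up to $E$ are learnable up to $F$, and call the resulting degree structure the **tolerant learning hierarchy**, $\mathsf{TLH}$. Their main structural theorem [CRSM26, Theorem 4.16] says that $\mathsf{TLH}$ is a bounded lower semilattice of width and height $2^{\aleph_0}$, has no atoms or coatoms, and is not an upper semilattice. They ask whether it is dense [CRSM26, Question 4.17].

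Their proof, the only one we know of, uses three embeddings: one for width and height, one below a given degree, and one above a given degree. Each is obtained by *merging* classes of a relation. Merging is delicate, because transitivity can create learning power that was not intended. For this reason the upward embedding needs two normalisation lemmas, which in turn rest on a characterisation of the top degree.

We instead start from the upper end of an interval and *split* classes. Splitting amounts to intersecting with another relation, and the effect of an intersection on learning power is known exactly. The proof has three steps.

1. To each relation $E$ we attach the set $\operatorname{Acc}(E)$ of sequences that converge to a set from below and are eventually $E$-equivalent to it. Learn-reducibility is inclusion between these sets (Theorem 3.3). The bounds and the meets can be read off at once.
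2. We exhibit two relations such that each of their common upper bounds can be strictly lowered by intersecting it with a two-class relation (Theorem 4.2).
3. Given $E<_{\mathrm{Learn}}F$, we split the $F$-classes according to where a set first differs from one fixed set. This embeds $(\mathcal P(\omega),\subseteq)$ between $E$ and $F$ (Theorem 4.3). All remaining assertions follow, and so does density.

The first two steps owe much to earlier work. Lemma 3.2 is a sequential form of the absorbing-set criterion [CRSM26, Proposition 3.5]. We prove it directly, using Gold's diagonal argument and Angluin's learner, without locking sequences. The passage to a single equivalence class in Theorem 3.3 also occurs in [CRSM26, Theorem 3.7]. The double sequence and its diagonal in the second step are adapted from [CRSM26, Theorem 4.9], and follow the pattern of the Arens space [Are50]. Our verification dispenses with the almost quotients and the description of all upper bounds used in [CRSM26]. To our knowledge, the third step is new.

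Viewing learnability in terms of convergence is also well established. Accumulation points of language classes appear in Kapur's thesis [Kap91], and topological forms of Angluin's condition are given in [dBY10, KW25]. Baltag, Gierasimczuk, and Smets [BGS16] treat the learning of the correct cell of a partition topologically. No result from any of these works is assumed below.

Section 2 recalls the definitions, and Section 3 proves the criterion for learn-reducibility. Section 4 contains the two constructions and ends with the full structural theorem.

## 2. Preliminaries

The natural numbers are denoted by $\omega$, and "almost all" means "all but finitely many". For $A,B\subseteq\omega$, we put $A\restriction k:=\{x\in A:x<k\}$ and write $A\triangle B$ for the symmetric difference. An **enumeration** of $A$ is a sequence $\mu\in\omega^\omega$ with range $A$. Its initial segment of length $s$ is $\mu[s]$. We write $\sigma^\smallfrown x$ for the string $\sigma$ followed by the number $x$, and $\mathcal P_{\mathrm{fin}}(X)$ for the set of finite subsets of $X$.

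An **embedding** of posets is a map $\iota$ satisfying $a\leq b\iff\iota(a)\leq\iota(b)$. A poset is **dense** if some element lies strictly between $a$ and $b$ whenever $a<b$. In a bounded poset, an **atom** is a minimal element among those above the bottom, and a **coatom** is a maximal element among those below the top. The **height** and the **width** are the suprema of the sizes of chains and of antichains, respectively.

### 2.1. The learning paradigm

Let $(W_e)_{e\in\omega}$ be a standard numbering of the c.e. sets. A **tolerance relation** is any equivalence relation on the c.e. sets. This is the same thing as an equivalence relation on indices that relates $e$ and $e'$ whenever $W_e=W_{e'}$, which is the convention of [CRSM26]. The letters $D,E,F,G,H$ denote tolerance relations, and $[A]_E$ is the $E$-class of $A$. The finest tolerance relation is equality, written $=^{\mathrm{ce}}$. The coarsest, with a single class, is written $\mathrm{Id}_1$.

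**Definition 2.1** ([CRSM26]). A **learner** is any function $\mathbf M\colon\omega^{<\omega}\to\omega$, computable or not. A family $\mathfrak K$ of nonempty c.e. sets is **$E$-learnable** if some learner $\mathbf M$ has the following property: whenever $\mu$ enumerates a set $A\in\mathfrak K$, the sequence $(\mathbf M(\mu[s]))_{s\in\omega}$ is eventually constant, and its final value $e$ satisfies $W_e\mathrel{E}A$.

**Definition 2.2** ([CRSM26]). We write $E\leq_{\mathrm{Learn}}F$ if every $E$-learnable family is $F$-learnable. The **degree** $\deg(E)$ is the class of $E$ under mutual reducibility, and $\mathsf{TLH}$ is the poset of these degrees.

## 3. Approximations and tell-tales

The purpose of this section is to describe $\leq_{\mathrm{Learn}}$ without mentioning learners or families.

**Definition 3.1.** An **approximation** of a c.e. set $A$ is a sequence $(A_n)_{n\in\omega}$ of nonempty c.e. subsets of $A$ such that each element of $A$ belongs to almost all $A_n$. We then write $A_n\to A$. A relation $E$ **accepts** this approximation if $A_n\mathrel{E}A$ for almost all $n$. The set of all approximations accepted by $E$ is denoted by $\operatorname{Acc}(E)$.

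The terms of an approximation need not be finite or increasing. Every subsequence of an approximation of $A$ is again an approximation of $A$. Moreover, if $A_n\to A$, then for each $k$,

$$A_n\restriction k=A\restriction k\quad\text{for almost all }n.\tag{1}$$

**Lemma 3.2.** *A family $\mathfrak K$ of nonempty c.e. sets is $E$-learnable if and only if $E$ accepts every approximation whose terms and limit lie in $\mathfrak K$.*

*Proof.* Suppose that $\mathbf M$ learns $\mathfrak K$ up to $E$, but that $E$ does not accept some approximation $A_n\to A$ within $\mathfrak K$. Fix an enumeration $\nu$ of $A$. We build strings $\sigma_s$ with range contained in $A$, starting from the empty string $\sigma_0$.

Given $\sigma_s$, the range of $\sigma_s{}^\smallfrown\nu(s)$ is contained in almost all $A_n$, and hence in some $A_n\notin[A]_E$. Extend this string to an enumeration of that $A_n$. Since $\mathbf M$ succeeds on this enumeration, it has an initial segment $\sigma_{s+1}$ extending $\sigma_s{}^\smallfrown\nu(s)$ such that $W_{\mathbf M(\sigma_{s+1})}\mathrel{E}A_n$.

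The union of the $\sigma_s$ is an enumeration of $A$ along which $\mathbf M$ infinitely often names a set outside $[A]_E$. This is a contradiction.

Conversely, suppose that $E$ accepts every approximation within $\mathfrak K$. Then each $A\in\mathfrak K$ has a **tell-tale**: a finite set $T_A\subseteq A$ such that

$$B\in\mathfrak K\ \text{ and }\ T_A\subseteq B\subseteq A\quad\Longrightarrow\quad B\mathrel{E}A.\tag{2}$$

Otherwise we could choose, for every $k$, a set $B_k\in\mathfrak K\setminus[A]_E$ with $A\restriction k\subseteq B_k\subseteq A$, and $E$ would not accept $B_k\to A$.

Say that an index $e$ **fits** a set $X$ if $W_e\in\mathfrak K$ and $T_{W_e}\subseteq X\subseteq W_e$. Let $\mathbf M(\sigma)$ be the least index fitting $\operatorname{range}(\sigma)$, or $0$ if there is none.

Let $\mu$ enumerate $B\in\mathfrak K$. Any index of $B$ fits $B$, so there is a least index $e_0$ fitting $B$. For each fixed $e$ and all large $s$, the index $e$ fits $\operatorname{range}(\mu[s])$ if and only if it fits $B$. This is because tell-tales are finite and any element of $B\setminus W_e$ eventually appears in $\mu$. Applying this to the finitely many $e\leq e_0$, we see that $\mathbf M$ converges to $e_0$ on $\mu$. By (2), $B\mathrel{E}W_{e_0}$. ∎

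**Theorem 3.3.** *For all tolerance relations $E$ and $F$,*

$$E\leq_{\mathrm{Learn}}F\quad\Longleftrightarrow\quad\operatorname{Acc}(E)\subseteq\operatorname{Acc}(F).$$

*Proof.* The implication from right to left is immediate from Lemma 3.2. For the other, assume that $E\leq_{\mathrm{Learn}}F$ and that $E$ accepts $A_n\to A$. The family $[A]_E\setminus\{\emptyset\}$ is $E$-learnable by a constant learner, so it is $F$-learnable. It contains $A$ and a tail of $(A_n)$. By Lemma 3.2, $F$ accepts this tail, and hence the whole approximation. ∎

### 3.1. Universality

A relation is **universal** if it makes the family of all nonempty c.e. sets learnable. The characterisation of universality in [CRSM26, Theorem 3.10] is not needed in Section 4, but it too follows quickly.

**Corollary 3.4.** *A relation $E$ is universal if and only if it accepts every $\subseteq$-nondecreasing approximation by finite sets.*

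*Proof.* By Lemma 3.2, $E$ is universal exactly when it accepts all approximations. Suppose that it accepts the nondecreasing ones by finite sets, but does not accept some $A_n\to A$.

Put $B_0:=\emptyset$. Given a finite $B_s\subseteq A$, choose $A_n\notin[A]_E$ containing $B_s\cup(A\restriction s)$. By hypothesis, $A_n\restriction k$ is $E$-equivalent to $A_n$ for all large $k$. Let $B_{s+1}$ be such an initial segment, long enough to be nonempty and to contain $B_s\cup(A\restriction s)$. Then $(B_s)_{s\geq1}$ is a nondecreasing approximation of $A$ by finite sets, with no term in $[A]_E$. This is a contradiction. ∎

## 4. Structural properties of the hierarchy

From now on we compare relations by means of Theorem 3.3. We treat meets first, then joins, and finally intervals.

### 4.1. The hierarchy is a bounded lower semilattice

**Proposition 4.1.** *If $E\subseteq F$, then $E\leq_{\mathrm{Learn}}F$. The degrees $\deg(=^{\mathrm{ce}})$ and $\deg(\mathrm{Id}_1)$ are the bottom and the top of $\mathsf{TLH}$, and they are distinct. For all $E$ and $F$, the meet of $\deg(E)$ and $\deg(F)$ is $\deg(E\cap F)$.*

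*Proof.* If $E\subseteq F$, then $\operatorname{Acc}(E)\subseteq\operatorname{Acc}(F)$. This proves the first assertion and identifies the bottom and the top. They differ because $\{0,\dots,n\}\to\omega$ is accepted by $\mathrm{Id}_1$ and not by $=^{\mathrm{ce}}$. The last assertion follows from the identity

$$\operatorname{Acc}(E\cap F)=\operatorname{Acc}(E)\cap\operatorname{Acc}(F),$$

which holds since the intersection of two cofinite sets is cofinite. ∎

### 4.2. The hierarchy is not an upper semilattice

**Theorem 4.2.** *There are two degrees whose set of common upper bounds has no minimal element.*

*Proof.* For $i<j$, let $X_i:=\omega\setminus\{i\}$ and $X_{i,j}:=\omega\setminus\{i,j\}$. Let $E$ be the relation whose non-singleton classes are

$$\{X_i\}\cup\{X_{i,j}:j>i\}\qquad(i\in\omega).$$

Let $F$ be the relation whose only non-singleton class is $\{\omega\}\cup\{X_i:i\in\omega\}$. For each fixed $i$, the relation $E$ accepts $X_{i,j}\to X_i$. The relation $F$ accepts $X_i\to\omega$.

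Let $D$ be a common upper bound of $E$ and $F$, so that $D$ accepts all these approximations. For each $i$, choose $j_i>i$ such that $Y_i:=X_{i,j_i}$ is $D$-equivalent to $X_i$. Then $Y_i\to\omega$, and $D$ accepts this approximation by transitivity.

Let $H$ be the relation with two classes, namely $\mathcal Y:=\{Y_i:i\in\omega\}$ and its complement. Since $H$ does not accept $Y_i\to\omega$, we have $D\cap H<_{\mathrm{Learn}}D$. By Proposition 4.1, $D\cap H$ is still a common upper bound provided that $E,F\leq_{\mathrm{Learn}}H$. For $F$ this holds because $F\subseteq H$.

Suppose that $E$ accepts $B_n\to B$. After dropping finitely many terms, every $B_n$ lies in $[B]_E$.

- If $B\in\mathcal Y$, then $[B]_E$ contains no proper subset of $B$, so $B_n=B$ for all $n$.
- If $B\notin\mathcal Y$, note that $[B]_E$ contains at most one member of $\mathcal Y$. Such a member differs from $B$, so by (1) it occurs only finitely often among the $B_n$.

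In both cases $H$ accepts $B_n\to B$. Hence $E\leq_{\mathrm{Learn}}H$. ∎

### 4.3. The hierarchy is dense

The next construction accounts for all the remaining properties.

**Theorem 4.3.** *If $E<_{\mathrm{Learn}}F$, then there is an embedding $\iota\colon(\mathcal P(\omega),\subseteq)\to\mathsf{TLH}$ with $\iota(\emptyset)=\deg(E)$ and $\iota(\omega)=\deg(F)$.*

*Proof.* Fix an approximation $A_n\to A$ accepted by $F$ but not by $E$. Passing to a subsequence, we may assume that every $A_n$ lies in $[A]_F\setminus[A]_E$. For each c.e. set $B$, define

$$d(B):=\begin{cases}\infty&\text{if }B\mathrel{E}A,\\ \min(A\triangle B)&\text{otherwise.}\end{cases}$$

The key property of $d$ is the following:

$$\text{if $E$ accepts $B_n\to B$, then $d(B_n)=d(B)$ for almost all $n$.}\tag{3}$$

Indeed, if $B\in[A]_E$, then almost all $B_n$ lie in $[A]_E$, and both values are $\infty$. If $B\notin[A]_E$, then almost all $B_n$ lie outside $[A]_E$ and, by (1), agree with $B$ on $\{0,\dots,d(B)\}$. Each such $B_n$ first differs from $A$ at $d(B)$.

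The numbers $d(A_n)$ are finite, and by (1) they tend to infinity. We can therefore partition $\omega$ into sets $I_0,I_1,\dots$, each containing infinitely many of these numbers. For $S\subseteq\omega$, put $J_S:=\{\infty\}\cup\bigcup_{k\in S}I_k$ and define

$$B\mathrel{G_S}C\quad\Longleftrightarrow\quad B\mathrel{F}C\ \text{ and }\ \bigl(d(B)=d(C)\ \text{ or }\ d(B),d(C)\in J_S\bigr).$$

Being the intersection of two equivalence relations, $G_S$ is a tolerance relation. It has the following properties.

- **(a)** $E\leq_{\mathrm{Learn}}G_S$. This follows from (3) together with $\operatorname{Acc}(E)\subseteq\operatorname{Acc}(F)$.
- **(b)** If $S\subseteq S'$, then $G_S\subseteq G_{S'}$, and so $G_S\leq_{\mathrm{Learn}}G_{S'}$. Also $G_\omega=F$.
- **(c)** If $k\in S\setminus S'$, then $G_S\not\leq_{\mathrm{Learn}}G_{S'}$. To see this, consider the subsequence of those $A_n$ with $d(A_n)\in I_k$. These terms are $F$-equivalent to $A$, and $d(A)=\infty$. Hence all of them are $G_S$-equivalent to $A$, and none is $G_{S'}$-equivalent to $A$.

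By (b) and (c), the map $S\mapsto\deg(G_S)$ is an embedding that sends $\omega$ to $\deg(F)$. By (a), it remains an embedding when its value at $\emptyset$ is lowered to $\deg(E)$. ∎

**Corollary 4.4.** *Let $\mathbf a<\mathbf b$ in $\mathsf{TLH}$.*

1. *Some degree lies strictly between $\mathbf a$ and $\mathbf b$.*
2. *There is an embedding of $(\mathcal P_{\mathrm{fin}}(2^\omega),\subseteq)$ into $\mathsf{TLH}$ that sends $\emptyset$ to $\mathbf a$ and has all its values strictly below $\mathbf b$.*
3. *The interval $[\mathbf a,\mathbf b]$ contains a chain and an antichain of size $2^{\aleph_0}$.*

*Proof.* Take $\iota$ from Theorem 4.3. The degree $\iota(\{0\})$ proves the first assertion.

For the second, identify $\omega$ with $2^{<\omega}$. For finite $P\subseteq2^\omega$, let $S_P$ be the set of finite initial segments of members of $P$. If $x\in2^\omega\setminus P$, then every sufficiently long initial segment of $x$ lies outside $S_P$. It follows that $S_P\neq2^{<\omega}$, and that $S_P\subseteq S_Q$ if and only if $P\subseteq Q$. Since $S_\emptyset=\emptyset$, the map $P\mapsto\iota(S_P)$ is as required.

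The images of the singletons under this map form an antichain of size $2^{\aleph_0}$. For the chain, identify $\omega$ with $\mathbb Q$ instead, and apply $\iota$ to the cuts $\{q\in\mathbb Q:q<r\}$ for $r\in\mathbb R$. ∎

Taking $\mathbf a$ to be the bottom, or $\mathbf b$ to be the top, in the second assertion recovers the two embedding theorems [CRSM26, Theorems 4.11 and 4.15]. We can now state the main theorem [CRSM26, Theorem 4.16], with density added.

**Theorem 4.5.** *The following hold.*

- *$\mathsf{TLH}$ is a lower semilattice with bottom $\deg(=^{\mathrm{ce}})$ and top $\deg(\mathrm{Id}_1)$, and its meets are given by intersection.*
- *$\mathsf{TLH}$ is not an upper semilattice. Indeed, some pair of degrees has no minimal common upper bound.*
- *$\mathsf{TLH}$ is dense. In particular, it has no atoms and no coatoms.*
- *The width and the height of $\mathsf{TLH}$, and of each interval $[\mathbf a,\mathbf b]$ with $\mathbf a<\mathbf b$, equal $2^{\aleph_0}$.*

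*Proof.* The first two items are Proposition 4.1 and Theorem 4.2. Corollary 4.4 gives the third item and the lower bounds in the fourth. It applies to the whole hierarchy because the bottom and the top are distinct. The upper bounds hold because a countable set carries at most $2^{\aleph_0}$ equivalence relations. ∎

## 5. Conclusion and open questions

The degree of a tolerance relation is determined by the approximations it accepts. Intersection of relations corresponds to intersection of these sets, which gives meets and allows an interval to be subdivided from above. Transitivity can force an upper bound to accept additional diagonal approximations, which is why joins may fail.

We leave two questions.

1. Which pairs of degrees have a join?
2. Is the analogous hierarchy for computable learners dense? Our argument does not settle this, since the learner in Lemma 3.2 is in general noncomputable.

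## References

[Ang80] Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control* 45(2):117–135, 1980.

[Are50] Richard Arens. Note on convergence in topology. *Mathematics Magazine* 23:229–234, 1950.

[BGS16] Alexandru Baltag, Nina Gierasimczuk, and Sonja Smets. On the solvability of inductive problems: a study in epistemic topology. arXiv:1606.07518, 2016.

[CRSM26] Vittorio Cipriani, Martin Ritter, and Luca San Mauro. The tolerant learning hierarchy for c.e. sets. arXiv:2607.06694, 2026.

[dBY10] Matthew de Brecht and Akihiro Yamamoto. Topological properties of concept spaces (full version). *Information and Computation* 208(4):327–340, 2010.

[Gol67] E. Mark Gold. Language identification in the limit. *Information and Control* 10(5):447–474, 1967.

[JORS99] Sanjay Jain, Daniel Osherson, James Royer, and Arun Sharma. *Systems That Learn: An Introduction to Learning Theory*. 2nd ed., MIT Press, 1999.

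[Kap91] Shyam Kapur. *Computational Learning of Languages*. PhD thesis, Cornell University, 1991.

[KW25] Jon Kleinberg and Fan Wei. Language generation and identification from partial enumeration: tight density bounds and topological characterizations. arXiv:2511.05295, 2025.
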